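# When Does SVD Help Clustering? Sharp Thresholds for Every Rank and the Optimal Spectral Filter

Claude

*Autonomous unpublished manuscript*

## Abstract

Data are often projected onto their top singular vectors before clustering, on the grounds that the projection removes noise. Mao and Zhang asked why this step helps, and proved that it recovers the symmetric stochastic block model when the signal is well above the noise. Sufficient conditions of this kind do not say how much the projection gains, or whether it can do harm.

We answer these questions exactly for a mixture of $k$ spherical Gaussians with random centers, with $n$ points in dimension $\Theta(n)$ and $\log n\ll k\ll n$. We find the sharp threshold of vanilla SVD for every rank $r\gg\log n$, and the sharp threshold of the best possible reweighting of the principal components. The latter satisfies $\beta_{\rm opt}^{-2}=\beta_{\rm raw}^{-2}+\beta_{\rm BBP}^{-2}$, where $\beta_{\rm raw}$ is the threshold without preprocessing and $\beta_{\rm BBP}$ is the threshold for outlier eigenvalues. Spectral preprocessing therefore gains an unbounded factor if $k\ll\sqrt{n\log n}$ and nothing if $k\gg\sqrt{n\log n}$. For $k\gg n^{2/3}\log^{1/3}n$, rank-$k$ SVD recovers every cluster far below $\beta_{\rm BBP}$, although the projected data are almost pure noise.

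## 1 Introduction

Clustering asks for a partition of a data set into groups of similar points. When the points have many coordinates, the accumulated noise can swamp the differences between groups. The standard remedy is to project onto the top singular vectors first. Following [Vu18, AFWZ20], Mao and Zhang [MZ23] studied *vanilla SVD*, which projects and then groups points by distance, with no other step. They showed that in the symmetric stochastic block model it moves every point close to the mean of its cluster.

Their larger aim was to explain why the spectral step improves clustering in signal-plus-noise models. To measure an improvement, one must also know when clustering fails, both with and without that step. We therefore ask: *by how much does a spectral step improve clustering by distance, and when does it bring no improvement?*

**Signal-plus-noise model.** The set $[n]$ has a hidden partition into $k$ clusters of size $s=n/k$. Cluster $\ell$ has a center $\theta_\ell\sim N(0,\frac{\beta}{s}I_d)$. For each $u$ in cluster $\ell$ we observe
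$$X_u=\theta_\ell+Z_u,\qquad Z_u\sim N(0,I_d).$$
All centers and noise vectors are independent. The signal strength $\beta>0$ may depend arbitrarily on $n$. Two centers are at squared distance about $2d\beta/s$. Throughout,
$$n\to\infty,\qquad \log n\ll k\ll n,\qquad y:=n/d\ \text{ converges in }(0,\infty).$$

**The mixture as a spiked matrix.** Let $X$ have columns $X_u$, and write
$$W=X^\top X/d=\sum_{i=1}^n\lambda_iv_iv_i^\top,\qquad \lambda_1\ge\dots\ge\lambda_n,$$
with the orthonormal eigenbasis chosen uniformly among all possible ones. Let $\Pi$ be the projection onto the vectors in $\mathbb R^n$ that are constant on clusters. The rows of $X$ are independent $N(0,I+\beta\Pi)$ vectors. Outlier eigenvalues appear at the Baik–Ben Arous–Péché threshold [BBP05, Pau07]
$$\beta_{\rm BBP}=\sqrt y .$$

### 1.1 Motivations: Measuring the Gain of the Spectral Step

**Choosing the rank.** The usual picture is that outliers carry the signal and the other components carry noise. It predicts that extra components can only hurt, and that SVD is useless below $\beta_{\rm BBP}$. We show that both predictions fail when there are many clusters.

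**Understanding the limits of vanilla algorithms.** Truncation is only one way to use the SVD. One can also shrink, whiten or discard components. The value of the spectral step should be measured by the best of all these choices.

### 1.2 Our Results

Call a representation $u\mapsto\rho(u)$ *separating* if every distance within a cluster is smaller than every distance between clusters. This is the clear-cut property of [MZ23] without its factor $4$. It holds exactly when one distance cutoff classifies all pairs correctly.

> **Algorithm 1: Vanilla SVD of rank $r$.**
> 1. Let $\rho(u)$ be the projection of $X_u$ onto the top $r$ left singular vectors of $X$.
> 2. Compute a minimum spanning tree of the points $\rho(u)$, delete its $k-1$ longest edges, and output the components.

Step 2 succeeds on every separating representation. The choice $r=\min\{n,d\}$ means that no preprocessing is done.

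We say that $\beta^*$ is the *threshold* of a property if, for every fixed $\varepsilon>0$, the property holds with probability $1-o(1)$ (w.h.p.) when $\beta\ge(1+\varepsilon)\beta^*$, and fails w.h.p. when $\beta\le(1-\varepsilon)\beta^*$.

Let $\mu$ be the Marchenko–Pastur law with mean $1$ and variance $y$. Its continuous part is supported on $[\lambda_-,\lambda_+]$, where $\lambda_\pm=(1\pm\sqrt y)^2$. Put $b=\beta/(1+\beta)$ and $z=(1+\beta)(1+y/\beta)$, and define
$$h_\beta(x)=\frac{y}{y+\beta-bx}=\frac{y}{b(z-x)},\qquad \nu_\beta=h_\beta\,\mu+\frac{(\beta^2-y)_+}{\beta(\beta+y)}\,\delta_z .$$
Choose $x_r\in[\lambda_-,\lambda_+]$ with $\mu[x_r,\infty)=r/n$, and let $f_r(x)=x\,\mathbf 1\{x\ge x_r\}$. Finally, put
$$\kappa=2\sqrt{2\log n}+2\sqrt{\log(ns)},\qquad \kappa'=(1+2\sqrt2)\sqrt{\log n}-\sqrt{3\log s}.$$

**Theorem 1.1 (Every rank).** *Let $\log n\ll r\le\min\{n,d\}$. The threshold for the rank-$r$ representation to be separating is the unique solution $\beta_r$ of*
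$$k\left(\int f_r\,d\nu_\beta-\int f_r\,d\mu\right)=\kappa\sqrt{n\operatorname{Var}_\mu f_r}.\tag{1}$$
*The threshold for Algorithm 1 to recover all clusters is given by the same equation with $\kappa'$ in place of $\kappa$.*

Without preprocessing, (1) gives
$$\beta_{\rm raw}=\kappa\sqrt{ny}/k .$$
For $r\ll n$ it has three phases, which follow from (6) below.

| Rank | $\beta_r$, up to a factor $1+o(1)$ | Extra components |
|---|---|---|
| $r\gg k^2/\log n$ | $\kappa\lambda_+\sqrt r/k\to\infty$ | hurt |
| $r\ll\min\{k^2/\log n,\ s^2\log n\}$ | $\beta_{\rm BBP}$ | have no effect |
| $r\gg s^2\log n$ | $\kappa s\big/\big((1+2/\sqrt y)\sqrt r\big)\to0$ | help |

The first phase occurs only if $k\ll\sqrt{n\log n}$, and the last only if $k\gg\sqrt{n\log n}$.

A *spectral filter* chooses weights $w_1,\dots,w_n\ge0$, as arbitrary measurable functions of the eigenvalues and the model parameters, and outputs $\rho(u)=(\sqrt{w_i}\,v_i(u))_{i\le n}$. Up to isometry and scale, rank-$r$ SVD is the filter $w_i=\lambda_i\mathbf 1\{i\le r\}$.

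**Theorem 1.2 (The optimal filter).** *Fix $\varepsilon>0$, and define $\beta_{\rm opt}$ by*
$$\frac1{\beta_{\rm opt}^2}=\frac1{\beta_{\rm raw}^2}+\frac1{\beta_{\rm BBP}^2}.$$

1. *If $\beta\le(1-\varepsilon)\beta_{\rm opt}$, then every spectral filter w.h.p. fails to be separating.*
2. *If $\beta\ge(1+\varepsilon)\beta_{\rm opt}$, then the following filter is separating w.h.p.:*
   - *rank-$k$ SVD, if $k\ll\sqrt{n\log n}$;*
   - *$w_i=h_{\beta_{\rm opt}}(\min\{\lambda_i,\lambda_+\})$, if $k\asymp\sqrt{n\log n}$;*
   - *no preprocessing, if $k\gg\sqrt{n\log n}$.*

The best spectral step thus lowers the required signal by exactly the factor $\sqrt{1+\kappa^2n/k^2}$. When $k\gg\sqrt{n\log n}$, the customary rank $r=k$ *raises* it, by a factor of order $\min\{k/\sqrt{n\log n},\sqrt s\}$.

**Recovery without denoising.** Take $r=k\gg n^{2/3}\log^{1/3}n$ and $\beta_k\ll\beta\ll1$. The spectrum has no outlier. By Lemma 3.2, each $v_i$ has asymptotically the same overlap with the signal space as a random direction. The mean of $\|\rho(u)\|^2$ is about $d\lambda_+/s$, far above the squared length $d\beta/s$ of a center. Nevertheless, Algorithm 1 classifies every point correctly.

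### 1.3 Comparison with Existing Analysis for Vanilla Spectral Algorithms

**Perturbation approaches.** Guarantees for block models [Vu18, AFWZ20, MZ23] and for mixtures [VW04, LZZ21] show that the spectral representation is close to a noiseless or first-order counterpart. In our model, such arguments concern $\beta$ well above $\beta_{\rm BBP}$. Mukherjee and Zhang [MuZ22] proposed to explain PCA by how it compresses distances within and between clusters, and Lemma 3.1 is an exact criterion in that spirit. Taing and Levin [TL26] study the estimation error caused by a misspecified rank in network models. To our knowledge, no sharp clustering threshold was known as a function of the rank, or for the class of all filters.

**Many clusters.** Lesieur et al. [L+16] predicted that BBP is the computational threshold for fixed $k$. Even, Giraud and Verzelen [EGV24] proved, for $d\ge n$, low-degree lower bounds at $\min\{\beta_{\rm BBP},\beta_{\rm raw}\}$ up to logarithmic factors. So a change of regime near $k=\sqrt n$, beyond which raw distances beat BBP, was already known. A related change occurs in block models [CMSW25]. Those works do not determine what SVD does in that regime.

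**Bulk eigenvectors.** The profile $h_\beta$ is a case of the overlap formula of Ledoit and Péché [LP11], and our optimal weights are an affine function of their shrinkage rule. Bloemendal, Knowles, Yau and Yin [BKYY16] showed that non-outlier eigenvectors are biased toward a subcritical spike. We need this bias for a growing number of spikes, and to relative precision $o(1)$ even as it tends to zero. We give a short direct proof.

### 1.4 Proof Outline and Technical Contributions

A filter has Gram matrix $K=\sum_iw_iv_iv_i^\top$. We show that its separation margin is essentially $S-\kappa N$. The *signal term* $S$ is the excess of $\operatorname{tr}(K\Pi)$ over its value for a random subspace. The *noise term* $N$ is the Frobenius norm of the traceless part of $K$ on $\ker\Pi$.

**The signal term.** Given the eigenvalues, the eigenbasis has an explicit density. Integration by parts gives an identity for each $t_i=\|\Pi v_i\|^2$, which yields $t_i\approx h_\beta(\lambda_i)/s$ without a local law. These small biases add linearly over $r$ components, whereas the noise grows like $\sqrt r$. This is why recovery below BBP is possible.

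**The noise term.** Quadratic forms of a randomly rotated traceless matrix are eigenfunctions of the Laplacian on the orthogonal group. This lets us compare all pairwise distances at once with an explicit Gaussian field.

**Optimality.** Cauchy–Schwarz suggests that the best weights are $h_\beta(\lambda_i)$. Filters dominated by a few components have non-Gaussian distances and need a separate argument.

### 1.5 Discussion and Future Directions

Our proofs use Gaussian invariance and equal cluster sizes, and they do not cover the Bernoulli block model. It would be interesting to know which parts of the phase diagram are universal. Lemma 3.1 already applies when the Gaussian centers and noise have arbitrary covariance matrices, but the overlaps would have to be recomputed. Our lower bounds concern vanilla algorithms. Methods with further steps may do better.

## 2 Preliminaries

**Notations.** Write $L=\log n$, so that $\kappa\asymp\kappa'\asymp\sqrt L$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For random quantities, $o(\cdot)$ and $O(\cdot)$ are meant in probability. We pass to subsequences freely. In particular we assume that $\beta/\sqrt y$ has a limit in $[0,\infty]$, and call $\beta$ *subcritical*, *critical* or *supercritical* according as this limit is below, equal to or above $1$.

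For a symmetric $K$, put $K_{11}=\Pi K\Pi$, $K_{12}=\Pi K\Pi^\perp$ and $K_{22}=\Pi^\perp K\Pi^\perp$. The traceless parts of $K_{11}$ on $\operatorname{ran}\Pi$ and of $K_{22}$ on $\ker\Pi$ are $K^\circ_{11}$ and $K^\circ_{22}$. A pair of distinct points is *internal* if they share a cluster, and *external* otherwise. Put $x_{uv}=e_u-e_v$.

The first proposition is the standard spherical form of the Hanson–Wright inequality. It follows from the Gaussian form [Ver18] by normalization.

**Proposition 2.1.** *Let $\xi\in\mathbb R^m$ and $\xi'\in\mathbb R^{m'}$ be independent uniform unit vectors, $A$ a symmetric matrix and $B$ an $m\times m'$ matrix. Then $\xi^\top A\xi$ has mean $\operatorname{tr}A/m$ and variance at most $2\|A\|_F^2/m^2$. For $t\ge1$, with probability at least $1-Ce^{-t}$,*
$$\Big|\xi^\top A\xi-\frac{\operatorname{tr}A}{m}\Big|\le C\frac{\|A\|_F\sqrt t+\|A\|t}{m},\qquad |\xi^\top B\xi'|\le C\frac{\|B\|_F\sqrt t+\|B\|t}{\sqrt{mm'}}.$$

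The next two propositions are proved in Appendix A.

**Proposition 2.2 (The limiting measures).** *$\nu_\beta$ is a probability measure with mean $1+\beta$. For $\beta<\sqrt y$,*
$$\int(h_\beta-1)^2d\mu=\frac{\beta^2}{y-\beta^2}.\tag{2}$$
*If $f$ is nondecreasing, continuous on $[\lambda_+,\infty)$ and not $\mu$-a.e. constant, then $\int f\,d\nu_\beta$ is continuous and strictly increasing in $\beta$.*

**Proposition 2.3 (The spectrum).**

1. *With probability at least $1-2e^{-k}$, $\|W_{11}-(1+\beta)\Pi\|\le C(1+\beta)/\sqrt s$.*
2. *The empirical law of the $\lambda_i$ approaches $\mu$ weakly, $\lambda_{k+1}\le\|W_{22}\|\le\lambda_++o(1)$, and $\lambda_1\le\|W_{11}\|+\|W_{22}\|$.*
3. *If $\beta$ is supercritical, then w.h.p. $\lambda_k\ge\lambda_++c\beta$ for some constant $c>0$. Otherwise $\lambda_1=\lambda_++o(1)$.*

## 3 Analysis of Vanilla SVD Algorithm

For a Gram matrix $K$, let $D_{uv}=n\,x_{uv}^\top Kx_{uv}$ be the rescaled squared distances. Define
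$$\operatorname{gap}(K)=\tfrac12\Big(\min_{\rm external}D_{uv}-\max_{\rm internal}D_{uv}\Big).$$
The representation is separating if and only if $\operatorname{gap}(K)>0$.

Let $B(D)$ be the least $\tau$ such that the internal pairs with $D_{uv}\le\tau$ connect every cluster. Define $\operatorname{gap}'(K)$ in the same way, with $B(D)$ in place of the internal maximum. By Kruskal's algorithm, Step 2 succeeds if $\operatorname{gap}'(K)>0$ and fails if $\operatorname{gap}'(K)<0$.

Put
$$S=\operatorname{tr}(K\Pi)-\frac{\operatorname{tr}K}{s}=\sum_iw_i\Big(t_i-\frac1s\Big),\qquad N=\|K_{22}^\circ\|_F .$$
The law of $K$ is invariant under conjugation by $\mathcal O=O(\operatorname{ran}\Pi)\times O(\ker\Pi)$. We may therefore condition on the orbit of $K$, which fixes $S$ and $N$, and regard $K$ as a deterministic matrix conjugated by a Haar element of $\mathcal O$.

**Lemma 3.1 (The margin).** *For such a $K$, suppose that $N=O(M)$ and $\|K_{22}^\circ\|=o(M/\sqrt L)$ for some scale $M$. Then*
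$$\operatorname{gap}(K)=\frac{s}{s-1}S-\kappa N+o(M\sqrt L)+O\big(\|K\Pi\|_F\sqrt L+\|K\|L\big).$$
*The same holds for $\operatorname{gap}'$ with $\kappa'$ in place of $\kappa$.*

The proof is deferred to Section 4. Sections 3.1–3.3 evaluate $S$ and $N$.

### 3.1 The Overlap of a Single Eigenvector

Let $\mathbb E_\lambda$ and $\mathbb P_\lambda$ denote conditioning on all eigenvalues.

**Lemma 3.2.** *Let $\beta=O(1)$ and fix $\eta,H>0$. W.h.p. over the eigenvalues, the following hold.*

1. *For every $i$ with $y+\beta-b\lambda_i\ge\eta$,*
$$\mathbb E_\lambda\big(st_i-h_\beta(\lambda_i)\big)^2\le C_\eta\Big(\frac1k+\frac{\beta^2}{s}\Big).$$
2. *If $\beta$ is critical and $r\ll n$, then $\mathbb P_\lambda(st_i\le H)=o(1)$ uniformly for $i\le r$.*

*Proof.* Since $(I+\beta\Pi)^{-1}=I-b\Pi$, the density of $X$ relative to a standard Gaussian matrix is proportional to $\exp(\frac{db}{2}\operatorname{tr}\Pi W)$. Put $Q_{ij}=v_i^\top\Pi v_j$, so that $t_i=Q_{ii}$. Given the eigenvalues, the eigenbasis has density proportional to $\exp(\frac{db}{2}\sum_j\lambda_jQ_{jj})$ with respect to Haar measure.

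Let $\partial$ be the infinitesimal rotation with $\partial v_i=v_j$ and $\partial v_j=-v_i$. Then $\partial Q_{ii}=-\partial Q_{jj}=2Q_{ij}$ and $\partial Q_{ij}=Q_{jj}-Q_{ii}$. For Lipschitz $F$, integration by parts applied to $Q_{ij}F(t_i)$ gives
$$\mathbb E_\lambda\big[(Q_{jj}-Q_{ii})F+2Q_{ij}^2F'+db(\lambda_i-\lambda_j)Q_{ij}^2F\big]=0 .$$
Sum over $j\ne i$, using $\operatorname{tr}Q=k$, $Q^2=Q$ and $\sum_j\lambda_jQ_{ij}^2=v_i^\top W_{11}v_i$. With
$$\gamma_i=d(y+\beta-b\lambda_i),\qquad R_i=v_i^\top\big(W_{11}-(1+\beta)\Pi\big)v_i,$$
we obtain the exact identity
$$\mathbb E_\lambda\big[(k-\gamma_it_i-dbR_i)F(t_i)+2t_i(1-t_i)F'(t_i)\big]=0.\tag{3}$$

Since $k\gg L$, Proposition 2.3 and Markov's inequality show the following w.h.p. over the eigenvalues. We always have $|R_i|\le C$, and $|R_i|\le Ct_i/\sqrt s$ outside an event of $\mathbb P_\lambda$-probability $n^{-10}$.

For part 1, take $F(t)=k-\gamma_it$. Then (3) gives
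$$\mathbb E_\lambda F^2\le4\gamma_i\mathbb E_\lambda t_i+(db)^2\,\mathbb E_\lambda R_i^2 .$$
Substituting $t_i=(k-F)/\gamma_i$ and using $\gamma_i\ge\eta d$,
$$\mathbb E_\lambda F^2\le4k+4\mathbb E_\lambda|F|+C_\eta\frac{\beta^2}{s}\big(k^2+\mathbb E_\lambda F^2\big)+o(1).$$
Hence $\mathbb E_\lambda F^2\le C_\eta(k+\beta^2k^2/s)$. Part 1 follows because $st_i-h_\beta(\lambda_i)=-sF/\gamma_i$.

For part 2, Proposition 2.3 gives $\lambda_i=\lambda_++o(1)$, and so $\gamma_i=o(n)$, uniformly for $i\le r$. Take $F(t)=(2H-st)_+$. Where $F>0$, and outside the exceptional event, $|\gamma_it_i|+db|R_i|=o(k)$. Thus (3) gives $\frac k2\mathbb E_\lambda F\le4H+o(1)$. Since $F\ge H$ when $st_i\le H$, part 2 follows. ∎

### 3.2 The Signal Term

For the rest of Section 3, let $K=\sum_{i\le r}\lambda_iv_iv_i^\top$ and assume that $r/n\to\alpha$. Denote the left side of (1) by $S_r(\beta)$. Put $N_r=\sqrt{n\operatorname{Var}_\mu f_r}$. Then $N_r\asymp\sqrt r$, and $N_r\sim\lambda_+\sqrt r$ if $\alpha=0$.

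We first record how $S_r$ behaves. From the definition of $\nu_\beta$ and the expansion $h_\beta(x)=1+\beta(x-1)/y+O(\beta^2)$,
$$S_r(\beta)\sim\frac{k\beta}{y}\operatorname{Cov}_\mu(f_r,x)\asymp\frac{\beta r}{s}\quad\text{if }\beta\to0,\tag{4}$$
$$S_r(\beta)\sim k\beta\quad\text{if }\beta\to\infty.\tag{5}$$
By Proposition 2.2, $S_r$ increases continuously from $0$ to $\infty$, so $\beta_r$ is well defined. If $\alpha>0$ and $\beta\to\beta_0\in(0,\infty)$, then $S_r(\beta)/k$ tends to a positive, strictly increasing function of $\beta_0$. If $\alpha=0$, then
$$S_r(\beta)\sim\begin{cases}\dfrac{\lambda_+r}{s}\Big(\dfrac{1+\beta}{(1-\beta/\sqrt y)^2}-1\Big)&\beta\text{ subcritical},\\[2ex] k(1+\beta)(1-y/\beta^2)&\beta\text{ supercritical},\end{cases}\tag{6}$$
and monotonicity gives $r/s\ll S_r(\beta)\ll k$ for critical $\beta$. Together these facts show that, for any two sequences,
$$\beta'\ge(1+\varepsilon)\beta\quad\Longrightarrow\quad\liminf S_r(\beta')/S_r(\beta)>1.\tag{7}$$

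**Lemma 3.3.** *We have $S=(1+o(1))S_r(\beta)+o(\sqrt r)$, with two exceptions.*

- *(a) If $\beta$ is supercritical and $r<k$, then $S\ge c\beta r$ w.h.p.*
- *(b) If $\beta$ is critical and $\alpha=0$, then $r/s\ll S\ll k$ in probability.*

*Proof.* **Subcritical $\beta$.** Lemma 3.2(1) applies to every index, so
$$S=\frac1s\sum_{i\le r}\lambda_i\big(h_\beta(\lambda_i)-1\big)+O\Big(\frac{r}{s\sqrt k}+\frac{\beta r}{s^{3/2}}\Big).$$
The error is $o(\sqrt r)+o(S_r(\beta))$. The functions $(h_\beta-1)/\beta$ converge uniformly near $[0,\lambda_+]$ to a continuous limit, also when $\beta\to0$. The main term is therefore $(1+o(1))S_r(\beta)$. For $\alpha>0$ this follows from weak convergence. For $\alpha=0$ it holds because $\lambda_1$ and $\lambda_r$ are both $\lambda_++o(1)$.

**The other non-exceptional cases.** Here $r\ge k$. We use the discarded components:
$$\operatorname{tr}(K\Pi)=\operatorname{tr}W_{11}-\sum_{i>r}\lambda_it_i,\qquad \operatorname{tr}W_{11}\sim k(1+\beta)=k\int x\,d\nu_\beta .$$
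If $\beta\to\infty$, the sum is $O(k)$ and $\operatorname{tr}K/s=o(k\beta)$, so $S\sim k\beta$.

If $\beta$ is bounded, then $z-\lambda_i\ge c$ for all $i>r$, since $\alpha>0$ or $\beta$ is supercritical. By Lemma 3.2(1), the sum equals $k\int_{x<x_r}xh_\beta\,d\mu+o(k)$. Also $\operatorname{tr}K/s=k\int f_r\,d\mu+o(k)$. Hence $S=S_r(\beta)+o(k)$, and $S_r(\beta)\asymp k$.

**Case (a).** For $i\le k$ we have $\sqrt{\lambda_i}\le\sqrt{t_i\|W_{11}\|}+\sqrt{\|W_{22}\|}$. Proposition 2.3 gives $\lambda_i\ge\lambda_++c\beta$, and therefore $t_i\ge c'$.

**Case (b).** For small fixed $\eta$, the rank-$\lfloor\eta n\rfloor$ case proved above gives
$$S\le\operatorname{tr}(K\Pi)\le k\int f_{\lfloor\eta n\rfloor}\,d\nu_\beta+o(k).$$
The integral tends to $0$ with $\eta$, since $\nu_{\sqrt y}$ has no atom at $\lambda_+$. For the lower bound, Lemma 3.2(2) shows that $st_i>H$ for all but $o(r)$ indices $i\le r$, and $H$ is arbitrary. ∎

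In particular, $S\ge c\beta\min\{k,r\}$ w.h.p. whenever $\beta$ is supercritical.

### 3.3 The Noise Term

**Lemma 3.4.** *We have $\operatorname{gap}(K)=S-\kappa N_r+o(|S|+\sqrt{rL})$, and likewise for $\operatorname{gap}'$ with $\kappa'$.*

*Proof.* The matrix $K_{22}$ has rank at most $r$, and $0\preceq K_{22}\preceq W_{22}$. So Lemma 3.1 applies with $M=\sqrt r$.

Consider its last error term. If $\beta$ is bounded, then $\|K\|=O(1)$ and
$$\|K\Pi\|_F^2\le\|K\|\operatorname{tr}(K\Pi)=O(|S|+r/s).\tag{8}$$
The error is then $o(|S|+\sqrt{rL})$, because $r\gg L$ and $s\to\infty$. If $\beta\to\infty$, then $\|K\|=O(\beta)$ and $K\Pi$ has rank at most $\min\{k,r\}$. The error is $O(\beta\sqrt{L\min\{k,r\}})=o(S)$.

It remains to compare $N$ with $N_r$. We claim that, for $j=1,2$,
$$\operatorname{tr}K_{22}^j=n\int f_r^j\,d\mu+o(r)+O(|S|).$$
If $\beta$ is not supercritical, Proposition 2.3 gives this estimate for $\operatorname{tr}K^j$, and (8) transfers it to $K_{22}$. If $\beta$ is supercritical, interlacing and $\|K_{22}\|=O(1)$ give $\operatorname{tr}K_{22}^j=\sum_{k<i\le r}\lambda_i^j+O(\min\{k,r\})$. The claim follows because $\min\{k,r\}=O(S)$.

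Since $N^2=\operatorname{tr}K_{22}^2-(\operatorname{tr}K_{22})^2/(n-k)$, we get $N^2=N_r^2+o(r)+O(|S|)$. Thus
$$\sqrt L\,|N-N_r|=o(\sqrt{rL})+O(|S|\sqrt{L/r}),$$
which proves the lemma. ∎

### 3.4 Putting It Together

*Proof of Theorem 1.1.* By definition, $S_r(\beta_r)=\kappa N_r\asymp\sqrt{rL}$. Outside the two exceptional cases, Lemmas 3.3 and 3.4 give
$$\operatorname{gap}(K)=(1+o(1))S_r(\beta)-(1+o(1))S_r(\beta_r),$$
and (7) determines the sign.

In case (a), both $S$ and $S_r(\beta)$ are much larger than $\sqrt{rL}$. So the gap is positive and $\beta>\beta_r$, as the theorem requires.

In case (b), suppose first that $\beta\ge(1+\varepsilon)\beta_r$. Then $\beta_r$ is subcritical, so (6) gives $\kappa N_r=O(r/s)\ll S$, and the gap is positive. Suppose instead that $\beta\le(1-\varepsilon)\beta_r$. Then $\beta_r$ is supercritical, so $\kappa N_r\ge ck\gg S$, and the gap is negative.

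The argument for $\operatorname{gap}'$ is identical. ∎

## 4 Proof of Lemma 3.1: Gaussian Comparison

The quantity $\|\Pi x_{uv}\|^2$ is $0$ for internal pairs and $2/s$ for external pairs. Writing $x=x_{uv}$, we therefore have the exact decomposition
$$D_{uv}=\frac{2n\operatorname{tr}K_{22}}{n-k}+n\,x^\top K_{22}^\circ x+\mathbf 1_{\rm external}\Big(\frac{2s}{s-1}S+n\,x^\top(K_{11}^\circ+2K_{12})x\Big).\tag{9}$$
We compare the second term with the field
$$\Gamma_{uv}=\sqrt2\,(g_u+g_v)+2g_{uv},$$
where the $g_u$ and the $g_{uv}=g_{vu}$ are independent standard Gaussians. Its covariance at two pairs $e,e'$ is $2(x_e^\top x_{e'})^2$.

A *formula* is a function of an array $(Y_e)$ built from terms $Y_e+\delta_e$, with arbitrary constants $\delta_e$, by a bounded number of layers of maxima and minima. Each maximum or minimum has $n^{O(1)}$ arguments. The next proof combines Stein's method for random rotations [CM08] with smooth-maximum interpolation [Cha05].

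**Lemma 4.1.** *Let $P$ be the projection onto a subspace $\mathcal H\subseteq\mathbb R^n$, with $\max_{u,v}|(P-I)_{uv}|=o(1)$. Let $A$ be a Haar conjugate of a traceless symmetric operator on $\mathcal H$, with $\|A\|_F=n$ and $\|A\|=o(n/\sqrt L)$. Put $Y_e=x_e^\top Ax_e$. For every formula $\Phi$ and every bounded $\phi$ with two bounded derivatives,*
$$\mathbb E\,\phi\big(\Phi(Y)/\sqrt L\big)-\mathbb E\,\phi\big(\Phi(\Gamma)/\sqrt L\big)\to0,$$
*uniformly in the constants $\delta_e$.*

*Proof.* Let $m=\dim\mathcal H\sim n$. For an orthonormal basis $(q_i)$ of $\mathcal H$, put $J_{ij}=q_iq_j^\top-q_jq_i^\top$. Let $\partial_{ij}$ be the derivative along conjugation by $e^{tJ_{ij}}$, so that $\partial_{ij}A=[J_{ij},A]$. Summing over $i<j$, we have $\sum J_{ij}^2=-(m-1)P$ and $\sum J_{ij}AJ_{ij}=A$. Hence $\sum\partial_{ij}^2Y_e=-2mY_e$.

Also $\partial_{ij}Y_e=2x_e^\top J_{ij}Ax_e$. Integration by parts now gives, for smooth $F$,
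$$\mathbb E[Y_eF(Y)]=\sum_{e'}\mathbb E[T_{ee'}\,\partial_{e'}F(Y)],$$
where
$$T_{ee'}=\frac2m\Big[(x_e^\top Px_{e'})(x_e^\top A^2x_{e'})-(x_e^\top Ax_{e'})^2\Big].$$

Apply Proposition 2.1 with $t=10L$, using polarization and $\|A^2\|_F\le n\|A\|$. With probability $1-O(n^{-6})$, for all $e,e'$,
$$x_e^\top A^2x_{e'}=n\,x_e^\top x_{e'}+o(n),\qquad x_e^\top Ax_{e'}=O(\sqrt L).$$
Since $|T_{ee'}|\le Cn$ always, there is a positive sequence $\eta\to0$ with
$$\mathbb E\max_{e,e'}\big|T_{ee'}-2(x_e^\top x_{e'})^2\big|\le\eta .$$
Take $\Gamma$ independent of $Y$, and differentiate $\mathbb E\Psi(\sqrt\tau\,Y+\sqrt{1-\tau}\,\Gamma)$ in $\tau$. Integrating by parts in both fields gives
$$|\mathbb E\Psi(Y)-\mathbb E\Psi(\Gamma)|\le\frac\eta2\,\sup\sum_{e,e'}|\partial_e\partial_{e'}\Psi|.$$

Replace each maximum in $\Phi$ by $p^{-1}\log\sum\exp(p\,\cdot)$, and each minimum by its analogue. The resulting function $\Phi_p$ is within $O(L/p)$ of $\Phi$. Its gradient has $\ell_1$ norm at most $1$, and its Hessian has entrywise $\ell_1$ norm $O(p)$. Take $\Psi=\phi(\Phi_p/\sqrt L)$ and $p=\sqrt{L/\eta}$. The total error is $O(\sqrt\eta)$. ∎

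The quantity $B(Y)$ lies between the two formulas
$$B^-(Y)=\max_u\min_{v:\,uv\text{ internal}}Y_{uv},\qquad B^+(Y)=\max_{uu'\text{ internal}}\ \min_{\pi}\ \max_{e\in\pi}Y_e,$$
where $\pi$ ranges over paths from $u$ to $u'$ with at most three edges, all internal. The following lemma is proved in Appendix B.

**Lemma 4.2.** *Up to errors $o(\sqrt L)$,*
$$\max_{\rm internal}\Gamma_e=4\sqrt{\log(ns)},\qquad\min_{\rm external}\Gamma_e=-4\sqrt{2L},\qquad B^\pm(\Gamma)=2\sqrt L-\sqrt{12\log s}.$$

*Proof of Lemma 3.1.* By Proposition 2.1, the last quadratic form in (9) is $O(\|K\Pi\|_F\sqrt L+\|K\|L)$ for all pairs at once. If $N=o(M)$, the same proposition bounds the second term of (9) by $o(M\sqrt L)$, and we are done.

Otherwise we may assume that $N\asymp M$. Lemma 4.1 applies with $\mathcal H=\ker\Pi$ and $A=(n/N)K_{22}^\circ$, since the entries of $\Pi$ are at most $1/s$. So the estimates of Lemma 4.2 hold for $Y$ as well. Substituting them in (9) gives the constants $\kappa$ and $\kappa'$. ∎

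## 5 Proof of Theorem 1.2: The Optimal Filter

By (2), the definition of $\beta_{\rm opt}$ is equivalent to
$$\operatorname{Var}_\mu h_{\beta_{\rm opt}}=\kappa^2n/k^2.\tag{10}$$

**Achievability.** If $k\ll\sqrt{nL}$, then $\beta_k\sim\sqrt y\sim\beta_{\rm opt}$. If $k\gg\sqrt{nL}$, then $\beta_{\rm raw}\sim\beta_{\rm opt}$. Theorem 1.1 covers both cases.

Let $k\asymp\sqrt{nL}$, $f(x)=h_{\beta_{\rm opt}}(\min\{x,\lambda_+\})$ and $K=f(W)$. The ratio $\beta_{\rm opt}/\sqrt y$ stays in a compact subset of $(0,1)$, so $f$ is uniformly bounded and Lipschitz. Interlacing gives $N\sim\sqrt{n\operatorname{Var}_\mu f}$. Lemma 3.1 with $M=\sqrt n$, together with (10), gives
$$\operatorname{gap}(K)=S-k\operatorname{Var}_\mu f+o(k)=\sum_if(\lambda_i)t_i-k\int f\,d\nu_{\beta_{\rm opt}}+o(k).$$

For bounded $\beta$, write the sum as $kf(\lambda_+)-\sum_i(f(\lambda_+)-f(\lambda_i))t_i$. Indices with $\lambda_i>\lambda_+-\eta$ contribute $O(\eta k)$ to the last sum, and Lemma 3.2(1) applies to all the others. Letting $\eta\to0$ shows that $\sum_if(\lambda_i)t_i=k\int f\,d\nu_\beta+o(k)$. The gap is then positive by strict monotonicity.

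If $\beta\to\infty$, then $\sum_i\lambda_it_i\sim k\beta$, $\lambda_1\sim\beta$ and $\lambda_{k+1}=O(1)$. Hence $\sum_{i\le k}t_i\sim k$, so $\sum_if(\lambda_i)t_i\sim kf(\lambda_+)$. The gap is again positive.

**Upper bound on the signal of any filter.** Now let $\beta\le(1-\varepsilon)\beta_{\rm opt}$. Then $\beta$ is subcritical and $\beta/s=O(\sqrt{L/n})$. If all weights are equal, then all distances are equal and the filter fails. Otherwise, shifting and rescaling the weights preserves the sign of the gap, so we may assume that $\sum w_i=0$ and $\sum w_i^2=1$.

Put $T=(h_\beta(W)-I)/s$. By Proposition 2.3, (2) and (10),
$$\|T\|=O(\sqrt{L/n}),\qquad\|T\|_F\le(1-\varepsilon+o(1))\kappa .$$
Lemma 3.2 gives $\sum_i(t_i-h_\beta(\lambda_i)/s)^2=O(L/s)$. By Cauchy–Schwarz,
$$S=\operatorname{tr}(KT)+o(\sqrt L).$$
Because the weights depend only on the eigenvalues, the same lemma gives $\|K\Pi\|_F^2=\sum_iw_i^2t_i=O(1/s)$. Since $|\operatorname{tr}K_{22}|=|\operatorname{tr}K_{11}|\le\sqrt k\,\|K\Pi\|_F$, it follows that $\|K-K_{22}^\circ\|_F=o(1)$.

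Write $K_{22}^\circ=\sum_ja_j\xi_j\xi_j^\top$ on $\ker\Pi$, with $|a_1|\ge|a_2|\ge\cdots$. Let $A'$ be the sum of the first $m_0=\lceil L^2\rceil$ terms, let $A''$ be the rest, and put $\omega=\|A''\|_F$. Then $\|A''\|=O(1/L)$ and $\sum_{j\le m_0}|a_j|=O(L)$. In particular $\operatorname{tr}(A'T)=o(1)$, so
$$S\le(1-\varepsilon)\kappa\omega+o(\sqrt L).\tag{11}$$

**Lower bound on the noise of any filter.** Condition on the orbit of $K$, and pass to a subsequence along which $\omega$ converges. Put $U_e=n\,x_e^\top K_{22}^\circ x_e$.

The external pair minimizing $U_e$ depends only on the rotation of $\ker\Pi$. Condition on that rotation too, and average over the rotation of $\operatorname{ran}\Pi$. At this pair, the last quadratic form in (9) has second moment at most
$$C\|K_{11}\|_F^2+Cn\max_e\|K_{12}x_e\|^2=O(L\|K\Pi\|_F^2)=o(L),$$
by Proposition 2.1. Consequently,
$$\operatorname{gap}(K)\le\frac{s}{s-1}S-\frac12\Big(\max_{\rm internal}U_e-\min_{\rm external}U_e\Big)+o(\sqrt L).\tag{12}$$

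*Case 1: $\lim\omega>0$.* Let $\mathcal H$ be the span of the $\xi_j$ with $j>m_0$, and let $\bar A$ be the traceless part of $A''$ on $\mathcal H$. Since $|\operatorname{tr}A''|=|\operatorname{tr}A'|=O(L)$, we have $\|\bar A\|_F\sim\omega$. Write $U_e=n\,x_e^\top\bar Ax_e+\delta_e$. The shift $\delta_e$ depends only on $\xi_1,\dots,\xi_{m_0}$. By Proposition 2.1 it has mean $0$ and variance $O(1)$, and w.h.p. $\mathcal H$ satisfies the hypothesis of Lemma 4.1.

Apply that lemma conditionally on $\xi_1,\dots,\xi_{m_0}$. It lets us replace $U_e$ by $\|\bar A\|_F\Gamma_e+\delta_e$, with $\Gamma$ independent of $\delta$. At the extremal pairs of $\Gamma$, the shifts are $O(1)$. By Lemma 4.2, the bracket in (12) is at least $2\kappa\omega-o(\sqrt L)$. With (11), this gives
$$\operatorname{gap}(K)\le-\varepsilon\kappa\omega+o(\sqrt L)<0 .$$

*Case 2: $\omega\to0$.* By (11) and (12), it suffices to show that the bracket is at least $c\sqrt L$. Let $\hat x_e$ be the unit vector along $\Pi^\perp x_e$. Proposition 2.1, applied to $A''$, gives uniformly in $e$
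$$U_e=(2+o(1))\sum_{j\le m_0}a_j\big((n-k)\langle\xi_j,\hat x_e\rangle^2-1\big)+o(\sqrt L).\tag{13}$$

Choose $\lfloor\sqrt n\rfloor$ disjoint internal pairs. Their vectors $\hat x_e$ are orthonormal. Choose also $\lfloor\sqrt n\rfloor$ disjoint external pairs that meet each cluster at most $\lceil2\sqrt n/k\rceil$ times. Their Gram matrix is $I+O(n^{-1/2})$ in operator norm, so their vectors are within $O(n^{-1/2})$ of an orthonormal family.

Represent $(\xi_1,\dots,\xi_{m_0})$ as $\Xi(\Xi^\top\Xi)^{-1/2}$, where $\Xi$ has independent standard Gaussian columns in $\ker\Pi$. Then $\Xi^\top\Xi/(n-k)=I+O(L/\sqrt n)$. So, within each of the two families, the sums in (13) are uniformly within $o(1)$ of independent copies of
$$\zeta=\sum_{j\le m_0}a_j(g_j^2-1),\qquad\text{where }\sum_{j\le m_0}a_j^2\to1 .$$

For $p\ge2$, symmetrization gives $\|\zeta\|_p\ge\|\sum_ja_jg_jg_j'\|_p\ge c\sqrt p$. Gaussian hypercontractivity gives $\|\zeta\|_{2p}\le3\|\zeta\|_p$. The Paley–Zygmund inequality for $|\zeta|^p$, with $p=L/10$, now yields
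$$\mathbb P(|\zeta|\ge c\sqrt L)\ge\tfrac14\,9^{-p}\ge2n^{-1/4}.$$
One of the two tails thus has probability at least $n^{-1/4}$. If it is the upper tail, then w.h.p. some chosen internal pair has $U_e\ge c\sqrt L$, while any fixed external pair has $U_e=O(1)$. If it is the lower tail, exchange the two roles. This completes the proof. ∎

## References

- [AFWZ20] E. Abbe, J. Fan, K. Wang, Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.*, 2020.
- [BBP05] J. Baik, G. Ben Arous, S. Péché. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Ann. Probab.*, 2005.
- [BKYY16] A. Bloemendal, A. Knowles, H.-T. Yau, J. Yin. On the principal components of sample covariance matrices. *Probab. Theory Related Fields*, 2016.
- [BS10] Z. Bai, J. Silverstein. *Spectral Analysis of Large Dimensional Random Matrices*. Springer, 2010.
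- [Cha05] S. Chatterjee. An error bound in the Sudakov–Fernique inequality. Preprint, 2005.
- [CM08] S. Chatterjee, E. Meckes. Multivariate normal approximation using exchangeable pairs. *ALEA*, 2008.
- [CMSW25] B. Chin, E. Mossel, Y. Sohn, A. Wein. Stochastic block models with many communities and the Kesten–Stigum bound. COLT, 2025.
- [EGV24] B. Even, C. Giraud, N. Verzelen. Computation-information gap in high-dimensional clustering. COLT, 2024.
- [Hua18] J. Huang. Mesoscopic perturbations of large random matrices. *Random Matrices Theory Appl.*, 2018.
- [L+16] T. Lesieur, C. De Bacco, J. Banks, F. Krzakala, C. Moore, L. Zdeborová. Phase transitions and optimal algorithms in high-dimensional Gaussian mixture clustering. Allerton, 2016.
- [LP11] O. Ledoit, S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields*, 2011.
- [LZZ21] M. Löffler, A. Zhang, H. Zhou. Optimality of spectral clustering in the Gaussian mixture model. *Ann. Statist.*, 2021.
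- [MuZ22] C. S. Mukherjee, J. Zhang. Compressibility: Power of PCA in clustering problems beyond dimensionality reduction. Preprint, 2022.
- [MZ23] X. Mao, J. Zhang. On the power of SVD in the stochastic block model. NeurIPS, 2023.
- [Pau07] D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statist. Sinica*, 2007.
- [TL26] R. Taing, K. Levin. On the effect of misspecifying the embedding dimension in low-rank network models. arXiv:2601.06014.
- [Ver18] R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
- [Vu18] V. Vu. A simple SVD algorithm for finding hidden partitions. *Combin. Probab. Comput.*, 2018.
- [VW04] S. Vempala, G. Wang. A spectral algorithm for learning mixture models. *J. Comput. System Sci.*, 2004.

## Appendix A: The Spectrum

We use the following classical facts [BS10]. Let $W_0=Z^\top Z/d$, where $Z$ is a standard Gaussian $d\times n$ matrix. The empirical law of $W_0$ approaches $\mu$, and $\|W_0\|=\lambda_++o(1)$. On $[\lambda_+,\infty)$, the transform $G(x)=\int(x-t)^{-1}d\mu(t)$ is the inverse of
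$$g\mapsto\frac1g+\frac1{1-yg},\qquad0<g\le\frac1{y+\sqrt y}.$$

*Proof of Proposition 2.2.* Substitution shows that $G(z)=b/y$ for $\beta\le\sqrt y$, and $G(z)=1/(\beta+y)$ for $\beta\ge\sqrt y$. Since $\int h_\beta\,d\mu=(y/b)G(z)$, the measure $\nu_\beta$ has mass $1$ in both cases. Next, $\int(z-x)\,d\nu_\beta=y/b$, so its mean is $z-y/b=1+\beta$. For $\beta<\sqrt y$, differentiating the inverse function gives
$$\int h_\beta^2\,d\mu=-(y/b)^2G'(z)=(1-\beta^2/y)^{-1},$$
which is (2).

On $(0,\sqrt y]$, $z$ decreases with $\beta$. So for $\beta<\beta'$ the likelihood ratio $h_{\beta'}/h_\beta$ is strictly increasing in $x$, and $\int f\,d\nu_\beta$ strictly increases. For $\beta>\sqrt y$, $z$ increases, and $\partial_\beta(y+\beta-bx)=1-x/(1+\beta)^2>0$ on the support of $\mu$. Thus mass moves from every part of that support to an atom that itself moves right. Continuity follows from dominated convergence. ∎

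*Proof of Proposition 2.3.* On $\operatorname{ran}\Pi$, the matrix $W_{11}/(1+\beta)$ is the sample covariance of $d$ standard Gaussian vectors in $\mathbb R^k$. Part 1 is the standard bound for such matrices [Ver18].

Write $W=\Sigma^{1/2}W_0\Sigma^{1/2}$ with $\Sigma=I+\beta\Pi$. Then $W-W_0$ has rank at most $2k=o(n)$, and $W_{22}=(W_0)_{22}$. Part 2 follows from interlacing and $W\succeq0$.

Part 3 is the BBP transition for $o(n)$ spikes (compare [Hua18]). Fix $x>\lim\lambda_+$. The matrix $x-W$ is congruent to $(x-W_0)-xb\Pi$. So the number of $\lambda_i$ above $x$ equals the number of eigenvalues of $xb\,\Pi(x-W_0)^{-1}\Pi$ above $1$. By rotation invariance of $W_0$, Proposition 2.1, and a net of size $9^k=e^{o(n)}$, this matrix is $xbG(x)\Pi+o(1)$ in operator norm. The function $xG(x)$ decreases strictly from the value $1+1/\sqrt y$ at $\lambda_+$, while $1/b=1+1/\beta$. This proves part 3 for bounded $\beta$. For $\beta\to\infty$, use part 1 and interlacing. ∎

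## Appendix B: Extremes of the Gaussian Field

*Proof of Lemma 4.2.* Consider any regular graph on $[n]$ with $m\ge n/2$ edges. Each $\Gamma_e$ has variance $8$, so a union bound shows that the maximum over the edges is at most $(4+o(1))\sqrt{\log m}$.

For the reverse bound, call $u$ *high* if $g_u\ge\sqrt{(\log m)/2}$. This has probability $p=m^{-1/4-o(1)}$. The number of edges with two high ends has mean $mp^2$ and relative variance at most $1/(mp^2)+4/(np)=o(1)$. Among these $m^{1/2-o(1)}$ edges, the largest $g_{uv}$ is $(1-o(1))\sqrt{\log m}$. That edge has $\Gamma_e\ge(4-o(1))\sqrt{\log m}$. Applying this to the internal pairs, and with $-\Gamma$ to the external pairs, gives the first two estimates.

Put $\ell=\log s$. To bound $B^-$ from below, take the point $u$ maximizing $g_u$, so that $\sqrt2g_u=(2+o(1))\sqrt L$. For its $s-1$ cluster mates, the variables $\sqrt2g_v+2g_{uv}$ have variance $6$. Conditioning on $u$ and on a value $g_u>0$ at most doubles their lower tails. Their minimum is therefore at least $-\sqrt{12\ell}-O(1)$.

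To bound $B^+$ from above, fix a small $\varepsilon>0$. W.h.p. $\max_ug_u\le\sqrt{2L}$.

Suppose that $\ell\le\varepsilon^2L$. For an internal pair $uu'$, the probability that every other $v$ in the cluster has $\max\{g_v,g_{uv},g_{u'v}\}>\varepsilon\sqrt L$ is at most $(3n^{-\varepsilon^2/2})^{s-2}\le n^{-3}$. Paths with two edges then give
$$B^+\le(2+4\varepsilon)\sqrt L\le2\sqrt L-\sqrt{12\ell}+8\varepsilon\sqrt L .$$

Suppose that $\ell>\varepsilon^2L$. Call $v$ *central* if $g_v\le-(1-\varepsilon)\sqrt{2\ell/3}$. Call a central cluster mate $v$ of $u$ a *link* of $u$ if $g_{uv}\le-(1-\varepsilon)\sqrt{4\ell/3}$. By Chernoff and union bounds, the following hold except with probability $\exp(-n^{\Omega(1)})$:

- every cluster has at least $s^{2/3}$ central points;
- every point has at least $s^{\varepsilon/2}$ links;
- every internal pair $uu'$ has distinct links $v$ of $u$ and $v'$ of $u'$, both outside $\{u,u'\}$, with $g_{vv'}\le0$.

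On the path $u,v,v',u'$, the two outer edges have $\Gamma_e\le2\sqrt L-(1-\varepsilon)\sqrt{12\ell}$. The middle edge has $\Gamma_e\le-4(1-\varepsilon)\sqrt{\ell/3}$, which is smaller. Letting $\varepsilon\to0$ and using $B^-\le B^+$ completes the proof. ∎
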